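# Limits to Scalable Inference with Random Unknowns: An Exact Memory–Efficiency Trade-off in Random Intercept Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The h-likelihood can be maximized by mini-batch methods, at the price of keeping every random effect in memory. We determine how far this price can be lowered in random intercept models with $p$ normal covariates and randomly ordered records. Consider any algorithm that reads $N\ge n$ records from $n$ independent groups $P$ times in the same order, in mini-batches of size $o(n)$, and keeps $S$ nats between mini-batches. We measure its output by the average Fisher information per record and coefficient, omitting the direction of the coefficient vector for non-normal responses.

If $PS=o(n)$, the grouping asymptotically adds no information. If $PS/n\to R\in(0,\infty)$, and $n$, $N/n$ and $p$ grow with $Pp\log N=o(n)$, the largest attainable information converges to a rate–distortion function $J(R)$ of the h-score. In the linear mixed model with known variance components, $1/J(R)$ is the exact minimax constant. Plugging a previously stored predictor into the h-score equation is strictly worse at every $R>0$, and can be worse by an arbitrarily large factor. For a fixed number of passes and bounded $N/n$, the bound for $o(n)$ memory extends to linear mixed models with AR(1) random effects and reshuffled data.

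## 1 Introduction

Joint maximization over fixed and random unknowns goes back to Henderson et al. (1959). Lee and Nelder (1996) developed it into the h-likelihood method for hierarchical generalized linear models (HGLMs). Lee and Lee (2023) modified the h-likelihood so that joint maximization returns the maximum likelihood estimator. They also argued, by a numerical study, that it suits stochastic optimization better than the marginal likelihood does.

The two approaches use different resources. A stochastic optimizer of the marginal likelihood carries only the fixed parameters from one mini-batch to the next. An optimizer of the h-likelihood also carries all $n$ random effects. It is natural to ask whether a further modification could keep the efficiency of maximum likelihood and drop this storage. We show that, for randomly ordered data and a limited number of passes, no method can do so. For large groups and many covariates, we find exactly how much efficiency a given amount of storage buys.

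In Section 2, we review earlier work and specify the models and algorithms. In Section 3, we define the function $J$ and give a finite-sample bound on the information that any algorithm retains. In Section 4, we show that the bound is asymptotically attained, obtain the minimax constant in the linear mixed model (LMM), and compare it with the plug-in use of the h-likelihood. In Section 5, we treat correlated random effects and reshuffling, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Backgrounds

### 2.1 Likelihood approaches for large data

Simchoni and Rosset (2023) fit mixed models by applying stochastic gradients to the marginal likelihoods of mini-batches. As they note, the gradient decomposes exactly when the mini-batches are independent groups, but not in general. Gao and Owen (2020) gave moment estimators for crossed designs whose memory is proportional to the number of random effects. These papers and Lee and Lee (2023) study particular algorithms, whereas our bounds apply to all algorithms with given memory.

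### 2.2 Inference with limited memory

Berg, Ordentlich and Shayevitz (2023) survey this subject. Memory lower bounds are known for detecting correlations (Dagan and Shamir, 2018), linear regression (Sharan, Sidford and Valiant, 2019), learning from subpopulations (Brown, Bun and Smith, 2022) and mean estimation (Wu, Wang and Deng, 2026). They concern orders of magnitude. In our problem, ordinary least squares (OLS) already has the optimal order, so only the constant is at stake.

Constants have been studied for two communicating sites by Zhang and Berger (1988), Han and Amari (1998) and Hadar et al. (2019). The last of these is the closest in technique, since it also limits what can be learned about a bilinear form. A stream is different because the same memory is reused at every step. We know of no earlier determination of the efficiency attainable with given memory in a mixed model.

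We borrow several tools. Barnes, Han and Özgür (2020) combined the conditional mean of a score with the van Trees inequality. The rectangle property of transcripts is standard (Bar-Yossef et al., 2004). Revealing two sequences in opposite orders follows Kaspi (1985) and the sum identity of Csiszár and Körner (1978). Conditioning on the states between passes appears in Braverman et al. (2024).

### 2.3 Models and algorithms

Let $\mathbf v=(v_1,\dots,v_n)$ be i.i.d. real random effects. Given $\mathbf v$, the records $(g_t,x_t,y_t)$, $t=1,\dots,N$, are i.i.d. The label $g_t$ is uniform on $\{1,\dots,n\}$, and $x_t\sim N(0,I_p)$ is independent of it. The law of $y_t$ is determined by the linear predictor $x_t^\top\beta+v_{g_t}$. Write $m=N/n\ge1$. Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information.

We assume the following at the parameter value under consideration.

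- **(R1)** The pair $(x_t,y_t)$ is a one-to-one function of $(z_t,w_t)\in\mathbb R^q\times\mathbb R^d$. The $z_t$ are i.i.d. $N(0,I_q)$ and independent of $\mathbf v$, the labels and the $w_t$. Along $q$ orthonormal directions of $\beta$, the score of the extended likelihood, or h-score, is
$$s=\sum_{t=1}^N z_t\,\psi(w_t,v_{g_t}).$$
Differentiation under the integral is valid, so the score of any statistic is the conditional mean of $s$.
- **(R2)** For a copy $(V,W)$ of $(v_{g_t},w_t)$ and $\psi=\psi(W,V)$, both $\kappa=(E\psi^4)^{1/2}$ and $c=I(V;W)$ are finite.
- **(R3)** $E|y_t|<\infty$, and $v\mapsto E(y_t\mid v_{g_t}=v)$ is one-to-one.

In limits, $\psi$ and the laws of $(V,W)$ and $(v_{g_t},y_t)$ stay fixed.

**Example 1 (LMM).** Let $y_t=x_t^\top\beta+v_{g_t}+e_t$, with $v_i\sim N(0,\lambda)$ and $e_t\sim N(0,\sigma^2)$, where $\lambda,\sigma^2>0$ are known. The conditions hold with $q=p$, $z_t=x_t$, $w_t=y_t-x_t^\top\beta$ and $\psi=(W-V)/\sigma^2$. We use the normalized risk
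$$r(\hat\beta)=\frac Np\sup_{\|\beta\|\le1}E\|\hat\beta-\beta\|^2 .$$
For $p=o(N)$, it tends to $\sigma^2+\lambda$ for OLS, and to $\sigma^2$ for least squares with $\mathbf v$ known. ∎

**Example 2 (Poisson-gamma HGLM).** Let $y_t$ be Poisson with mean $\exp(\eta_t+v_{g_t})$, where $\eta_t=x_t^\top\beta$ and $e^{v_i}\sim\mathrm{Gamma}(\alpha,\alpha)$. Let $z_t$ consist of $q=p-1$ coordinates of $x_t$ orthogonal to $\beta$, and let $w_t=(\eta_t,y_t)$. The conditions hold with $\psi=y-e^{\eta+v}$, keeping $\|\beta\|$ and $\alpha$ fixed in limits. The logistic random intercept model is covered in the same way. ∎

**Definition.** A *$(P,S,b)$-algorithm* reads the records $P$ times in the order $1,\dots,N$, in consecutive mini-batches of size $b$, the last of which may be shorter. Between mini-batches it keeps only a state with at most $e^S$ values. Each new state is an arbitrary measurable function of the old state, the mini-batch, the step number and a seed $\omega$ independent of $\mathbf v$ and the data. The output is a function of $\omega$ and the final state $M$.

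Computing time is unrestricted. The Fisher information retained by the algorithm is the $q\times q$ matrix
$$\mathcal I=\operatorname{Var}\{E(s\mid M,\omega)\}.$$

## 3 Information bound under limited memory

Let $U$ range over random elements of standard Borel spaces that are conditionally independent of $W$ given $V$. For $R\ge0$, define
$$J(R)=\sup_{I(U;V)\le R}E\big[\{E(\psi\mid U,W)\}^2\big],\qquad D(R)=E\psi^2-J(R).\tag{1}$$
Here $U$ represents what is remembered about a group when its next record arrives.

The function $J$ is nondecreasing, concave and continuous on $[0,\infty)$; see Appendix A.1. It does not depend on the scale chosen for the random effect. The value $J(0)$ is the information in a single record with its random effect integrated out.

**Theorem 1.** *Assume R1 and R2. For every $(P,S,b)$-algorithm and every positive multiple $L\le n$ of $b$,*
$$\frac{\operatorname{tr}\mathcal I}{Nq}\le J\Big(\frac{PS+cL}{n}\Big)+\kappa\left\{\frac{2L}{n}+3\sqrt{\frac{PS}{Lq}}+11\sqrt{\frac{PS}{N}+\frac{1+\log L}{L}}\right\}.\tag{2}$$

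The two square roots control other uses of the memory. An algorithm may store covariates and learn the random effects later, or it may remember particular records for the next pass. The first use becomes negligible for large $q$, and the second for large $m$.

**Corollary 2.** *Assume R1 and R2, and let $n\to\infty$ with $PS+b=o(n)$. Then, for arbitrary $q\ge1$ and $m\ge1$,*
$$\operatorname{tr}\mathcal I\le Nq\{J(0)+o(1)\}.$$
*In Example 1 with $p=o(N)$, every output satisfies $r(\hat\beta)\ge\sigma^2+\lambda-o(1)$.*

For example, suppose that an optimizer keeps $O(p)$ numbers of $O(\log N)$ digits, with $Pp\log N+b=o(n)$. Whatever objective it uses, it cannot improve asymptotically on the risk of OLS.

## 4 Asymptotic optimality

### 4.1 Attaining the bound

Consider the regime
$$n,\ m,\ q\to\infty,\qquad b+Pq\log N=o(n),\qquad PS/n\to R\in(0,\infty).\tag{3}$$
Both $m$ and $q$ may grow arbitrarily slowly, and $P$ may be fixed or growing.

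**Theorem 3.** *Assume R1–R3 and (3).*

*(a) The supremum of $\operatorname{tr}\mathcal I/(Nq)$ over all $(P,S,b)$-algorithms converges to $J(R)$.*

*(b) In Example 1, the infimum of $r(\hat\beta)$ over all $(P,S,b)$-algorithms converges to $1/J(R)$.*

Part (a) is local: its algorithm may be tuned to the parameter value. The algorithm in part (b) does not know $\beta$. In both parts the limit depends on passes and memory only through their product, so doubling the number of passes is worth exactly as much as doubling the memory.

### 4.2 Limitation of the plug-in method

The direct way to save memory in the h-likelihood method is to compress the predictor of $\mathbf v$. In Example 1, a *plug-in estimator of rate $R$* first computes, from an initial segment of the data, a predictor $\tilde{\mathbf v}$ with at most $e^{nR}$ values. It then solves the h-score equation
$$\sum_t x_t(y_t-x_t^\top\beta-\tilde v_{g_t})=0$$
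over the remaining records, of which there are at least $p$.

**Theorem 4.** *In Example 1, the following hold for every $R>0$.*

*(a) Every plug-in estimator of rate $R$ has $r(\hat\beta)\ge\sigma^2+\lambda e^{-2R}$.*

*(b) $1/J(R)<\sigma^2+\lambda e^{-2R}$.*

*(c) The optimal efficiency $\sigma^2J(R)$ satisfies*
$$\frac{\lambda}{\sigma^2+\lambda}\,e^{-2R}\le1-\sigma^2J(R)\le(72R+26)\,e^{-2R}.$$

Thus no finite $R$ gives full efficiency under (3), and the loss decays with exact exponent $2$.

**Example 1 (continued).** Take $R=4$, which in one pass is fewer than six bits per group. The optimal efficiency exceeds $0.89$ for every $\lambda$. The efficiency of the best plug-in estimator tends to zero as $\lambda/\sigma^2\to\infty$.

The improvement comes from storing $v_i$ only modulo a multiple of $\sigma$, since each new record supplies the leading digits again. This device is familiar from source coding with side information (Wyner and Ziv, 1976; Zamir, Shamai and Erez, 2002). ∎

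## 5 Correlated random effects and reshuffling

The numerical study of Lee and Lee (2023) has AR(1) random effects, and optimizers commonly reshuffle the data between passes. Corollary 2 has a counterpart that allows both.

**Theorem 5.** *In Example 1, let $\mathbf v\sim N(0,\Sigma)$, where $\Sigma_{ii}=\lambda$ and the eigenvalues of $\Sigma$ are at most a constant $\bar\lambda$. Let each pass have its own order, determined by the seed. Suppose that $P$ is fixed, $m$ is bounded, and $S+b=o(n)$. Then, uniformly in $p$, $\beta$ and unit vectors $u$,*
$$u^\top\mathcal Iu\le N\Big\{\frac1{\sigma^2+\lambda}+o(1)\Big\}.$$
*If also $p=o(N)$, then $r(\hat\beta)\ge\sigma^2+\lambda-o(1)$.*

For comparison, the full data have information at least $(N-n)/\sigma^2$ in each direction. This is because, given the labels and covariates, the covariance matrix of the responses has at least $N-n$ eigenvalues equal to $\sigma^2$. With $\sigma^2=\lambda=1$ and $m=20$, the information per record falls from at least $0.95$ to at most $0.5+o(1)$.

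## 6 Conclusion

For randomly ordered data and a bounded number of passes, the storage of order $n$ used by the h-likelihood cannot be avoided in the models studied here. Its constant can be improved, and under (3) the function $J$ gives the exact limit of that improvement.

We have not determined the constant for $0<R<\infty$ when $p$ or $m$ stays bounded. Our bounds do not cover a growing number of reshuffled passes, or data sorted by group. The optimal algorithm relies on the existence of a source code, and we make no claim that it is practical.

## Appendix A: Proofs

### A.1 Preliminary results

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $v_{<i}$ for $(v_1,\dots,v_{i-1})$, with similar notation for other sequences.

**Lemma 6.** *Let $\mathbf z=(z_1,\dots,z_L)$, with $z_t\in\mathbb R^q$, have finite divergence $\Lambda$ from the standard normal law. Let it be independent of $\mathbf v$, whose law is arbitrary. Fix labels $i_1\le\dots\le i_L$ and square integrable variables $\psi_t=\psi_t(v_{i_t})$. Put*
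$$\tau_t=q^{-1}E\operatorname{tr}\operatorname{Var}(z_t\mid z_{>t}).$$
*Put $a_t=E\operatorname{Var}(\psi_t\mid v_{<i_t})$ if the label $i_t$ occurs only once, and $a_t=0$ otherwise. Then*
$$E\operatorname{tr}\operatorname{Var}\Big(\sum_tz_t\psi_t\,\Big|\,\mathbf v\Big)\ge q\sum_ta_t\tau_t,\qquad \sum_t(1-\tau_t)_+^2\le\frac{4\Lambda}q .$$

*Proof.* The map $\Gamma(f)=\operatorname{tr}\operatorname{Var}(\sum_tf_tz_t)$ is a nonnegative quadratic form on $\mathbb R^L$. Let
$$f^{(i)}_t=E(\psi_t\mid v_{\le i})-E(\psi_t\mid v_{<i}).$$
Orthogonality of martingale differences gives $E\Gamma(\psi_1,\dots,\psi_L)\ge\sum_iE\Gamma(f^{(i)})$.

Suppose that $i=i_t$ occurs once. Then the first $t-1$ entries of $f^{(i)}$ vanish, so conditioning on $z_{>t}$ gives $\Gamma(f^{(i)})\ge q\tau_t(f^{(i)}_t)^2$. Since $E(f_t^{(i)})^2=a_t$, the first claim follows.

By the maximum entropy property of the normal law, a law on $\mathbb R^q$ with covariance trace $q\tau$ has divergence from $N(0,I_q)$ at least
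$$\tfrac q2(\tau-1-\log\tau)\ge\tfrac q4(1-\tau)_+^2 .$$
Apply this to the law of $z_t$ given $z_{>t}$. Jensen's inequality and the chain rule give the second claim. ∎

**Lemma 7.** *Let $\mathbb P$ and $\mathbb Q$ be laws of $(\Psi,\Xi)$ with the same marginal for the real variable $\Psi$, and let $\mu=(E\Psi^4)^{1/2}$. Then*
$$E_{\mathbb Q}\operatorname{Var}_{\mathbb Q}(\Psi\mid\Xi)\le E_{\mathbb P}\operatorname{Var}_{\mathbb P}(\Psi\mid\Xi)+11\mu\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$

*Proof.* Let $h^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$, which is at most $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Let $\mathcal B$ be the set where the density of $\Xi$ under $\mathbb Q$ exceeds four times its density under $\mathbb P$. Then $\mathbb P(\mathcal B)\le h^2$.

Put $\hat\Psi=E_{\mathbb P}(\Psi\mid\Xi)1_{\mathcal B^c}$ and $f=(\Psi-\hat\Psi)^2$. By Cauchy–Schwarz,
$$E_{\mathbb P}f\le E_{\mathbb P}\operatorname{Var}_{\mathbb P}(\Psi\mid\Xi)+\mu h .$$
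We have $E_{\mathbb P}\hat\Psi^4\le\mu^2$ and $E_{\mathbb Q}\hat\Psi^4\le4\mu^2$. Hence the $L^2$ norm of $f$ is at most $4\mu$ under $\mathbb P$ and at most $6\mu$ under $\mathbb Q$. Factoring $d\mathbb Q-d\mathbb P$ as a difference of squares gives $E_{\mathbb Q}f-E_{\mathbb P}f\le10\mu h$. Finally, $E_{\mathbb Q}\operatorname{Var}_{\mathbb Q}(\Psi\mid\Xi)\le E_{\mathbb Q}f$. ∎

*Properties of $J$.* Monotonicity is clear. Choosing between two versions of $U$ by an independent coin, recorded in $U$, shows concavity. This gives continuity on $(0,\infty)$. Applying Lemma 7 with $U$ independent of $(V,W)$ under $\mathbb Q$ gives $J(R)\le J(0)+11\kappa\sqrt R$, and hence continuity at zero.

*From information to risk.* The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by $p^2/(E\operatorname{tr}\mathcal I+\operatorname{tr}\mathcal I_0)$. Here $\mathcal I_0$ is the information of a smooth prior vanishing on the boundary of its support. Take independent coordinates with density $\sqrt p\cos^2(\pi\sqrt p\,t/2)$ on $|t|\le p^{-1/2}$. Then $\operatorname{tr}\mathcal I_0=\pi^2p^2$, so in the LMM
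$$r(\hat\beta)\ge\Big\{\sup_\beta\frac{\operatorname{tr}\mathcal I}{Np}+\frac{\pi^2p}N\Big\}^{-1}.\tag{4}$$

### A.2 Proof of Theorem 1 and Corollary 2

Divide the records into $K=\lfloor N/L\rfloor$ blocks of length $L$ and a remainder block. We may assume that each block is presented sorted by label. Indeed, a random permutation added to the seed, and used in every pass, restores the original joint law. We then condition on the seed, so that the algorithm is deterministic.

**Step 1: the loss adds over blocks.** Let $T$ list the states at all block boundaries in all passes. Let $T_k$ list the $2P$ states entering and leaving block $k$.

A value of $T$ occurs exactly when every block maps its listed incoming states to its listed outgoing states. This is an intersection of events, one for each block, and the blocks are independent given $\mathbf v$. They therefore remain independent given $(\mathbf v,T)$. The law of block $k$ is then its law given $\mathbf v$, conditioned on a set determined by $T_k$.

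Let $s_k$ be the contribution of block $k$ to $s$. Since $M$ is a function of $T$ and $E\|s\|^2=NqE\psi^2$,
$$\operatorname{tr}\mathcal I\le NqE\psi^2-\sum_{k=1}^KE\operatorname{tr}\operatorname{Var}(s_k\mid\mathbf v,T_k).\tag{5}$$

**Step 2: removing the covariates.** Fix $k$. Let $A_i$ be the possibly empty list of values $w_t$ with label $i$ in this block, and let $A=(A_1,\dots,A_n)$. The block is $(A,\mathbf z)$, where $\mathbf z$ is standard normal and independent of $(A,\mathbf v)$.

By Step 1, the law of $\mathbf z$ given $(\mathbf v,T_k,A)$ is the standard normal law conditioned on a set determined by $(T_k,A)$. Thus $\mathbf z$ and $\mathbf v$ are independent given $(T_k,A)$. The divergence $\Lambda$ of this conditional law of $\mathbf z$ satisfies $E\Lambda=I(\mathbf z;T_k\mid A)\le2PS$.

Apply Lemma 6 given $(T_k,A)$. Jensen's inequality gives $E\sum_ta_t^2\le L\kappa^2$, and so
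$$E\sum_ta_t(1-\tau_t)_+\le\kappa\sqrt{8LPS/q}.$$
Put $\Psi_i=\psi(w,v_i)$ if $A_i$ has the single entry $w$, and $\Psi_i=0$ otherwise. Let $G$ list the $P$ states entering the block, and put $H=(G,\mathbf z)$. Then $T_k$ is a function of $(H,A)$. Further conditioning lowers an expected variance, so
$$\frac1qE\operatorname{tr}\operatorname{Var}(s_k\mid\mathbf v,T_k)\ge\sum_{i=1}^nE\operatorname{Var}(\Psi_i\mid H,A,v_{<i})-3\kappa\sqrt{\frac{LPS}q}.\tag{6}$$

**Step 3: reduction to one group.** Put $U_i=(H,v_{<i},A_{>i})$, so that the conditioning variable in (6) is $(U_i,A_i,A_{<i})$. Compare the true law $\mathbb P$ of $(U_i,v_i,A_i,A_{<i})$ with
$$\mathbb Q_i=\mathbb P_{U_i,v_i}\;\mathbb P_{A_i\mid v_i}\;\mathbb P_{A_{<i}\mid U_i,A_i}.$$
The two laws agree on $(v_i,A_i)$, and
$$\epsilon_i:=\mathrm{KL}(\mathbb P\|\mathbb Q_i)=I(A_i;U_i\mid v_i)+I(A_{<i};v_i\mid U_i,A_i).$$

The probability $\pi_1$ that $A_i$ has exactly one entry satisfies $(L/n)(1-L/n)\le\pi_1\le L/n$. Under $\mathbb Q_i$, this event is independent of $(U_i,v_i)$, and the entry is independent of $U_i$ given $v_i$. Also, $A_{<i}$ adds no information about $v_i$ to $(U_i,A_i)$. The expected conditional variance of $\Psi_i$ under $\mathbb Q_i$ is therefore at least $\pi_1D(I(U_i;v_i))$.

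The $v_i$ are independent, and the records are independent given $\mathbf v$. Hence
$$\sum_iI(U_i;v_i)\le I(\mathbf v;H,A)=I(\mathbf v;A)+I(\mathbf v;G\mid A,\mathbf z)\le cL+PS .$$
Apply Lemma 7 with $\mu=\kappa\sqrt{\pi_1}$ and sum over $i$. Since $D$ is convex and nonincreasing,
$$\sum_iE\operatorname{Var}(\Psi_i\mid H,A,v_{<i})\ge n\pi_1D\Big(\frac{PS+cL}n\Big)-11\kappa\sqrt{L\delta_k},\qquad\delta_k=\sum_i\epsilon_i.\tag{7}$$

**Step 4: bounding the divergences.** The chain rule gives the sum identity
$$\sum_jI(A_{<j};v_j\mid U_j,A_j)=\sum_{i<j}I(A_i;v_j\mid H,v_{<j},A_{>i})=\sum_iI(A_i;v_{>i}\mid U_i,v_i).$$
Consequently,
$$\delta_k=\sum_iI(A_i;H,v_{\ne i},A_{>i}\mid v_i)=I(A;H\mid\mathbf v)+E\,\mathrm{KL}\Big(\mathbb P_{A\mid\mathbf v}\,\Big\|\,\prod_i\mathbb P_{A_i\mid v_i}\Big).$$
The last term is the divergence of the multinomial label counts from the product of their marginals. It is at most their divergence from independent Poisson$(L/n)$ counts, which equals $\log(L!\,e^L/L^L)\le1+\log L$.

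Let $B_k$ denote block $k$, and let $F$ list the states at the beginnings of the $P$ passes. Then $G$ is a function of $(F,B_{<k})$. Independence of the blocks given $\mathbf v$ yields
$$I(A;H\mid\mathbf v)\le I(B_k;G\mid\mathbf v)\le I(B_k;F\mid\mathbf v,B_{<k}).$$
The right sides sum to at most the entropy of $F$. Therefore
$$\sum_k\delta_k\le PS+K(1+\log L).\tag{8}$$

**Step 5: conclusion.** Insert (6) and (7) into (5), and apply Cauchy–Schwarz with (8). Since $Kn\pi_1\ge N(1-2L/n)$ and $D\le\kappa$, we obtain (2).

For Corollary 2, let $L$ be the smallest multiple of $b$ that is at least $\sqrt{n(PS+1)}$. Then $L\to\infty$, $L=o(n)$ and $PS=o(L)$, so continuity of $J$ gives the first claim. In Example 1, the right side of (2) is free of $\beta$, and $J(0)=1/(\sigma^2+\lambda)$. The second claim follows from (4). ∎

### A.3 Proof of Theorem 3

In (2), let $L$ be the smallest multiple of $b$ that is at least $n/\sqrt q$. Under (3), the right side tends to $J(R)$. Together with (4), this proves both impossibility statements. We now construct algorithms that work record by record, and hence for any $b$.

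**Step 1: a code whose letters are functions.** By R3, we may choose the scale of the random effect so that $E(y_t\mid v_{g_t}=v)=v$. Fix $0<R'<R''<R$ and $\varepsilon>0$. Define the gain
$$\gamma(v,\phi)=E\{2\psi\,\phi(W)-\phi(W)^2\mid V=v\}.$$

Take $U$ within $\varepsilon$ of the supremum defining $J(R')$. Let $\Phi$ be a countable subset of $C_c^\infty(\mathbb R^d)$ that contains zero and is uniformly dense in $C_c(\mathbb R^d)$. It is dense in $L^2$ of every probability measure. Let $\phi_U$ be its first element within $\sqrt\varepsilon$ of $E(\psi\mid U,W=\cdot)$ in $L^2(\mathbb P_{W\mid U})$. Replace $\phi_U$ by zero when it falls outside a sufficiently large finite set $\Phi_0\ni0$. Then
$$I(\phi_U;V)\le R',\qquad E\gamma(V,\phi_U)\ge J(R')-3\varepsilon .$$

Let $[V]$ be the cell containing $V$ in a finite partition into intervals whose endpoints are not atoms of $V$. By martingale convergence, the partition can be chosen so that
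$$\sum_{\phi\in\Phi_0}E\big|\gamma(V,\phi)-E\{\gamma(V,\phi)\mid[V]\}\big|\le\varepsilon .$$

We use Shannon's rate–distortion theorem for finite alphabets (Cover and Thomas, 2006, Theorem 10.2.1). It states that the mean distortion of a channel with mutual information at most $R'$ is approached by block codes of any rate $R''>R'$. We obtain an integer $k$ and a map from $([v_1],\dots,[v_k])$ to at most $e^{kR''}$ words $(\phi_1^*,\dots,\phi_k^*)\in\Phi_0^k$, such that
$$k^{-1}\sum_{i\le k}E\gamma(v_i,\phi_i^*)\ge J(R')-6\varepsilon .\tag{9}$$
This code stays fixed as $n\to\infty$.

**Step 2: learning the words.** Split the labels into $k$-tuples, assigning the zero function to the fewer than $k$ labels left over. Divide the tuples evenly into $P$ classes. Divide each class evenly into $\ell=\lfloor\min(m,n/P)^{1/4}\rfloor$ subclasses, and note that $\ell\to\infty$. Cut the first $N_0=2\ell^2n=o(N)$ records into $\ell$ stages of equal length.

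Pass $j$ treats class $j$, one subclass in each stage. For every label in the subclass, average its first $\ell$ responses in that stage, each clipped to $[-\ell,\ell]$ and rounded to a multiple of $1/\ell$. Use zero if fewer than $\ell$ responses arrive. At the end of the stage, encode these averages in place of the $v_i$, keep the words and discard the averages. Let $\phi_i$ be the resulting letter for label $i$.

Each label appears a binomial number of times in a stage, with mean $2\ell$. By the law of large numbers, its average converges to $v_i$ in probability. Hence $\phi_i$ equals its ideal value $\phi_i^*$ with probability tending to one, uniformly in $i$. In Example 1 this is also uniform in $\|\beta\|\le1$, because the responses are $N(v_i,\sigma^2+\|\beta\|^2)$ given $v_i$.

The words of one class occupy at most $R''(n/P+k)$ nats, and they are erased after the pass. The counters of one subclass occupy $O\{(n/(P\ell)+k)\log\ell\}=o(n/P)$ nats.

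The vector sums below are accumulated with each coordinate of each summand clipped to $[-N,N]$ and rounded to a multiple of $N^{-2}$. This takes $O(q\log N)=o(n/P)$ nats. It changes each coordinate of a sum by $O(1/N)$ in $L^4$, which affects none of the limits. The total memory is therefore below $S$ for large $n$.

**Step 3: part (a).** Over the $P$ passes, accumulate $Y=\sum_{t>N_0}z_t\phi_{g_t}(w_t)$, each pass adding the terms of its own class. Since $Y$ is determined by the final state, up to the rounding above,
$$\operatorname{tr}\mathcal I+o(Nq)\ge2E(Y^\top s)-E\|Y\|^2=(N-N_0)\,\frac qn\sum_iE\gamma(v_i,\phi_i).$$
The variable $\max_{\phi\in\Phi_0}|\gamma(V,\phi)|$ is integrable. By (9) and Step 2, the right side is thus at least $Nq\{J(R')-6\varepsilon-o(1)\}$. Let $\varepsilon\to0$ and $R'\to R$.

**Step 4: part (b).** For an independent error $e\sim N(0,\sigma^2)$, put
$$\mu_1=k^{-1}\sum_{i\le k}E(\phi_i^*)'(v_i+e),\qquad\mu_2=k^{-1}\sum_{i\le k}E\phi_i^*(v_i+e)^2 .$$
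By Stein's identity, the left side of (9) equals $2\mu_1-\mu_2$. For small $\varepsilon$, it follows that $\mu_1>0$ and
$$\mu_1^2/\mu_2\ge2\mu_1-\mu_2\ge J(R')-6\varepsilon>0.$$

Fix $\delta\in(0,1)$. In the first pass, compute $\tilde\beta=N_1^{-1}\sum x_ty_t$ from the $N_1=\lceil\delta N\rceil$ records that follow the learning stages. Given $\mathbf v$, the summands are i.i.d. with mean $\beta$. Also $E\|x_ty_t-\beta\|^4=O(p^2)$. Hence $\Delta=\tilde\beta-\beta$ satisfies $E\|\Delta\|^4=O(p^2/N_1^2)$.

From the remaining $N_2$ records, accumulate over the passes
$$\hat\beta=\tilde\beta+\frac1{\mu_1N_2}\sum_tx_t\,\phi_{g_t}(y_t-x_t^\top\tilde\beta).$$
Condition on $\mathbf v$ and the first $N_0+N_1$ records. The summands are then i.i.d. By Stein's identity their mean is $-\bar\mu_1\Delta$, where
$$\bar\mu_1=n^{-1}\sum_iE_{e,x}\,\phi_i'(v_i+e-x^\top\Delta).$$

The functions in $\Phi_0$ and their derivatives are bounded and Lipschitz, and $\|\Delta\|\to0$ in $L^4$. Step 2 and the law of large numbers over tuples show that $\bar\mu_1$, which is bounded, tends to $\mu_1$ in probability. Similarly, since $E_x\|x\|^2|x^\top\Delta|\le\sqrt3\,p\|\Delta\|$, the expected squared norm of a summand is $p\{\mu_2+o(1)\}$. Thus
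$$E\|\hat\beta-\beta\|^2\le E\{(1-\bar\mu_1/\mu_1)^2\|\Delta\|^2\}+\frac{p\{\mu_2+o(1)\}}{\mu_1^2N_2}.$$
The first term is $o(p/N)$ by Cauchy–Schwarz. All these bounds are uniform in $\|\beta\|\le1$, so
$$\limsup r(\hat\beta)\le\frac1{(1-\delta)\{J(R')-6\varepsilon\}}.$$
Let $\delta,\varepsilon\to0$ and $R'\to R$. ∎

### A.4 Proof of Theorem 4

**(a)** Let $X$ be the design matrix of the remaining records. It is independent of the errors $v_{g_t}-\tilde v_{g_t}+e_t$, and its law is invariant under orthogonal transformations from the left. Therefore
$$E\|\hat\beta-\beta\|^2=\big(\sigma^2+n^{-1}E\|\mathbf v-\tilde{\mathbf v}\|^2\big)\,E\operatorname{tr}(X^\top X)^{-1}.$$
The last factor is at least $p/N$ by Jensen's inequality. Since $I(\mathbf v;\tilde{\mathbf v})\le nR$, the maximum entropy bound gives $E\|\mathbf v-\tilde{\mathbf v}\|^2\ge n\lambda e^{-2R}$.

**(b)** Put $\nu=\lambda e^{-2R}$ and $J_G(R)=1/(\sigma^2+\nu)$. Write $V=U+V'$ with independent $U\sim N(0,\lambda-\nu)$ and $V'\sim N(0,\nu)$. Then $I(U;V)=R$ and $E(\psi\mid U,W)=(W-U)/(\sigma^2+\nu)$. Hence $J\ge J_G$ everywhere.

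Suppose that $J(R)=J_G(R)$ at some $R>0$. A supporting line of the concave function $J$ at $R$ then also touches $J_G$ from above, so its slope is $J_G'(R)>0$.

Given $a>0$, erase $U$ with a probability depending only on $U$, chosen so that erasure has total probability $\varepsilon$ and $U$ is uniform on $[-a,a]$ given erasure. This is possible for small $\varepsilon>0$. Without erasure, the law of $V$ given $U$ is unchanged. Given erasure, $V$ has differential entropy at least $\log(2a)$.

The new description has mutual information at most $R-\varepsilon C_a$, where $C_a=\log(2a)-\frac12\log(2\pi e\nu)$. Its value in (1) is at least $(1-\varepsilon)J_G(R)$. The supporting line now gives
$$(1-\varepsilon)J_G(R)\le J_G(R)-\varepsilon C_aJ_G'(R),$$
which is false for large $a$.

**(c)** By (1),
$$1-\sigma^2J(R)=\sigma^{-2}\inf_{I(U;V)\le R}E\operatorname{Var}(V\mid U,W).$$
Given $W$, the variable $V$ is normal with variance $\lambda\sigma^2/(\sigma^2+\lambda)$, and $I(V;U\mid W)\le I(V;U)\le R$. The maximum entropy bound gives the lower inequality.

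The upper inequality is trivial if $e^R<2$. Otherwise put $k=\lfloor e^R\rfloor$, so that $k-1\ge e^R/3$, and let $h=2\sigma\sqrt{8R}/(k-1)$. Let $V_h$ be the nearest multiple of $h$ to $V$, and let $U=V_h/h\bmod k$. Then $I(U;V)\le R$. Estimate $V$ by the point of $h(U+k\mathbb Z)$ nearest to $W=V+\sigma Z$, where $Z\sim N(0,1)$.

If $Z^2<8R$, this point is $V_h$, and the squared error is at most $h^2/4\le72R\sigma^2e^{-2R}$. Otherwise the error is at most $2\sigma|Z|+h/2\le3\sigma|Z|$. Finally,
$$9E(Z^2;Z^2\ge8R)\le9e^{-2R}E(Z^2e^{Z^2/4})=9\cdot2^{3/2}e^{-2R}\le26e^{-2R}.\qquad∎$$

### A.5 Proof of Theorem 5

Fix the seed, a unit vector $u$ and an integer $K$. For large $n$, each pass can be cut into at most $K$ runs of consecutive mini-batches, each with at most $2N/K$ records. Let $T$ list the states at the ends of all runs. Its entropy is at most $KPS$.

Call a nonempty intersection of one run from each pass a *cell*. There are at most $K^P$ cells, and they partition the records. For a cell $C$, let $\bar C$ be the union of the $P$ runs containing it. Let $\mathcal D_C$ consist of all the labels and the $w_t$ with $t\in\bar C$. For $t\in C$, put $\hat e_t=E(e_t\mid\mathcal D_C)$ and $\xi_t=u^\top x_t$. Then
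$$\sigma^2u^\top s=\sum_t\xi_t\hat e_t+\sum_CY_C,\qquad Y_C=\sum_{t\in C}\xi_t(e_t-\hat e_t).\tag{10}$$

**The first sum.** Its second moment is $\sum_tE\hat e_t^2$. Given the labels, let $\Omega\succeq\sigma^2I$ be the covariance matrix of $(w_t)_{t\in\bar C}$. The conditional second moment of $\hat e_t$ is $\sigma^4(\Omega^{-1})_{tt}$. By the Schur complement formula,
$$\frac1{(\Omega^{-1})_{tt}}=\sigma^2+\lambda-\rho_t\ge\sigma^2,\qquad0\le\rho_t\le\sigma^{-2}\sum_{t'\in\bar C\setminus\{t\}}\Sigma_{g_tg_{t'}}^2 .$$
Each term of the last sum has mean $\operatorname{tr}(\Sigma^2)/n^2\le\lambda\bar\lambda/n$, and $|\bar C|\le2PN/K$. Hence
$$E\hat e_t^2\le\frac{\sigma^4}{\sigma^2+\lambda}+E\rho_t\le\frac{\sigma^4}{\sigma^2+\lambda}+\frac{2Pm\lambda\bar\lambda}{\sigma^2K}.\tag{11}$$

**The cell terms.** Fix $C$. Let $\mathcal E$ consist of $\mathcal D_C$, the $x_t$ with $t\notin C$, and the $x_t-\xi_tu$ with $t\in C$. Given $\mathcal E$, the vector $\xi_C=(\xi_t)_{t\in C}$ is standard normal and independent of $(\mathbf v,\mathbf e)$, where $\mathbf e=(e_1,\dots,e_N)$.

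Still given $\mathcal E$, a run containing $C$ is a function of $\xi_C$. Every other run is disjoint from $C$ and is a function of $(\mathbf v,\mathbf e)$. Each event $\{T=\text{constant}\}$ is therefore a product set, so $\xi_C$ and $(\mathbf v,\mathbf e)$ remain independent given $(\mathcal E,T)$.

Given $\mathcal E$, the vector $(e_t-\hat e_t)_{t\in C}$ is centered normal with covariance at most $\sigma^2I$. Diagonalizing this covariance gives $Y_C=\sum_jc_j\xi_j'\zeta_j$, with at most $N$ terms and $\mathcal E$-measurable coefficients $0<c_j\le\sigma$. Here $\xi'$ and $\zeta$ are standard normal vectors, and are functions of $\xi_C$ and $(\mathbf v,\mathbf e)$ respectively.

Apply Lemma 6 with $q=1$, given $(\mathcal E,T)$. Writing $\tau_j'$ for the expected variance of $\zeta_j$ given $\zeta_{<j}$ under this conditional law, we get
$$\operatorname{Var}(Y_C\mid\mathcal E,T)\ge\sum_jc_j^2\tau_j\tau_j'\ge\sum_jc_j^2-\sigma^2\sum_j\{(1-\tau_j)_++(1-\tau_j')_+\}.$$
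The second part of Lemma 6 applies to $\xi'$, and to $\zeta$ in reverse order. In both cases $E\Lambda\le KPS$. Since $EY_C^2=E\sum_jc_j^2$, Cauchy–Schwarz gives
$$E\big[\{E(Y_C\mid\mathcal E,T)\}^2\big]\le4\sigma^2\sqrt{NKPS}=o(N).\tag{12}$$

**Conclusion.** The final state $M$ is a function of $T$. Take conditional means given $M$ in (10), and use Minkowski's inequality with (11) and (12). This yields
$$\Big(\frac{u^\top\mathcal Iu}N\Big)^{1/2}\le\Big(\frac1{\sigma^2+\lambda}+\frac{2Pm\lambda\bar\lambda}{\sigma^6K}\Big)^{1/2}+\frac{2K^P}{\sigma}\Big(\frac{KPS}N\Big)^{1/4}.$$
The bound is free of the seed, $u$, $p$ and $\beta$. Let $n\to\infty$ and then $K\to\infty$. The statement about the risk follows from (4). ∎
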